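# Exact mini batch growth conditions in stochastic gradient methods based on line search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A popular way to avoid tuning a stochastic gradient method is to enlarge the mini batch until its estimated variance falls below a tolerance $\varepsilon_k$, and then to run an Armijo line search on the same mini batch. The available justification assumes summable true variances and a fixed learning rate. We analyse the test and the line search themselves, with a mini batch of size at least proportional to $1/\varepsilon_k$, and obtain two necessary and sufficient conditions. The method approaches the solution set almost surely, on every problem with smooth convex losses and a nonempty bounded solution set, if and only if $\varepsilon_k\log k\to0$. Neither a finite variance nor a uniform Lipschitz constant is needed, and a version holds for non-convex losses. The iterates converge on every solvable convex problem with finite variance if and only if $\sum_k\sqrt{\varepsilon_k}<\infty$. Hence summability is far more than is needed to minimize the objective, but it is not enough for the iterates to converge.

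**KEYWORDS**
Stochastic gradient methods; Armijo line search; sample variance test; almost sure convergence; heavy-tailed noise

**MATHEMATICS SUBJECT CLASSIFICATIONS**
65K10; 90C15; 62L20; 60F15

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^d}F(x)\equiv\mathbb E[f(x,\xi)],\tag{1}$$

whose solution set is denoted by $X^*$. Finite-sum problems correspond to a uniformly distributed index $\xi$.

Let $\xi_{k,i}$, $k\ge0$, $i\ge1$, be independent copies of $\xi$, and put $F_{k,N}(x)=\frac1N\sum_{i\le N}f(x,\xi_{k,i})$. The mini batch stochastic gradient (SG) method selects a size $N_k$, sets $F_k=F_{k,N_k}$ and computes

$$x^{(k+1)}=x^{(k)}-\alpha_kg^{(k)},\qquad g^{(k)}=\nabla F_k(x^{(k)}).\tag{2}$$

The LISA method of Franchini, Porta, Ruggiero, Trombini and Zanni [1] (see also [2]) chooses both hyperparameters from the data. Given $\beta\in(0,1)$ and a trial value $\bar\alpha_k\in[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$, the learning rate is the first element of $\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\dots$ such that

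$$F_k(x^{(k)}-\alpha_kg^{(k)})\le F_k(x^{(k)})-\frac{\alpha_k}{2}\|g^{(k)}\|^2.\tag{3}$$

The mini batch is required to pass the test $V_{k,N_k}\le\varepsilon_k$, where

$$V_{k,N}=\frac1{N(N-1)}\sum_{i\le N}\|\nabla f(x^{(k)},\xi_{k,i})-\nabla F_{k,N}(x^{(k)})\|^2.\tag{4}$$

These rules are motivated by two theorems in [1], which give $\nabla F(x^{(k)})\to0$ and, for convex $F$, convergence of the iterates. Both assume a small fixed learning rate, an unbiased $g^{(k)}$ and

$$\mathbb E_k\|g^{(k)}-\nabla F(x^{(k)})\|^2\le\varepsilon_k,\qquad\sum_k\varepsilon_k<\infty,\tag{5}$$

where $\mathbb E_k$ is the expectation given the past. They do not cover LISA: its learning rate is correlated with its direction, and a small sample variance does not imply a small variance.

We determine the tolerances for which the two conclusions hold when (3) and (4) are actually used. Throughout, $\{\varepsilon_k\}$ is positive, nonincreasing and tends to zero. Unless otherwise stated, we impose the safeguard

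$$N_k\ge n_k\equiv\max\{2,\lceil c_0/\varepsilon_k\rceil\},\tag{6}$$

with an arbitrary $c_0>0$. Some safeguard is needed, since LISA without one can diverge on a finite sum whose average is a strongly convex quadratic (Proposition 3.3). For smooth convex losses, the answers are as follows.

| Almost sure property | Class of problems | Exact condition | Theorems |
|---|---|---|---|
| $\operatorname{dist}(x^{(k)},X^*)\to0$ | $X^*$ nonempty and bounded, variance possibly infinite | $\varepsilon_k\log k\to0$ | 2.6, 3.1 |
| $x^{(k)}$ converges to a solution | $X^*$ nonempty, finite variance | $\sum_k\sqrt{\varepsilon_k}<\infty$ | 2.2, 3.2 |

The critical growth of $n_k$ is therefore $\log k$ for the first property and $k^2$ for the second, while (5) suggests $k$ for both. We also treat non-convex losses (Theorem 2.5) and find the exact almost sure rate for strongly convex objectives (Theorem 2.7).

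For finite sums, our model means sampling with replacement and no cap on $N_k$. It describes the regime in which the mini batch is much smaller than the data set.

## 2. Convergence of the stochastic gradient method with line search

The choices made at iteration $k$ may depend on all the samples of iterations $0,\dots,k$. The following hypothesis is always in force.

**Assumption A.** Each $f(\cdot,\xi)$ is continuously differentiable, $\mathbb E|f(x,\xi)|<\infty$ for every $x$, and there is $\rho\ge0$ such that every $f(\cdot,\xi)+\frac\rho2\|\cdot\|^2$ is convex.

This covers convex losses, as well as the possibly non-convex losses with $L$-Lipschitz gradient considered in [1]. The gradient of a convex function on a ball is bounded by a multiple of its largest absolute value at the centre and the vertices of a larger cube. Hence $\sup_{x\in K}\|\nabla f(x,\xi)\|$ is integrable for every ball $K$. In particular, $F$ is continuously differentiable and $\nabla F=\mathbb E\nabla f(\cdot,\xi)$.

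When $k$ is fixed we write $x=x^{(k)}$, $y=x^{(k+1)}$, $g=g^{(k)}$, $N=N_k$, $f_i=f(\cdot,\xi_{k,i})$ and

$$Z_i=\nabla f_i(x),\qquad D_i(w,x)=f_i(w)-f_i(x)-Z_i^T(w-x).$$

Condition (3) reads $\frac1N\sum_iD_i(y,x)\le\frac{\alpha_k}2\|g\|^2$. Thus, for any point $x^*$,

$$Q_k\equiv\frac{\|x-x^*\|^2-\|y-x^*\|^2}{2\alpha_k}=g^T(y-x^*)+\frac{\alpha_k}2\|g\|^2\ge\frac1N\sum_iq_i,\tag{7}$$

where

$$q_i=Z_i^T(y-x^*)+D_i(y,x)=f_i(y)-f_i(x^*)+D_i(x^*,x).\tag{8}$$

### 2.1. Prefixed mini batch size

Line searches on the current mini batch are best understood under interpolation or strong growth [3–5]. Without such hypotheses, complexity bounds in expectation are given in [6]. The analysis in [7] relies on estimates of prescribed accuracy. In [8], convergence to the solution set is proved under $\sum_k1/N_k<\infty$ for an extragradient method that uses a second, independent mini batch.

We first give a sufficient condition for the convergence of the iterates of (2)–(3). It uses only (6), so it applies both to prefixed sizes and to sizes chosen by a test. The proof is a quasi-Fejér argument in the tradition of [9]. Its interest lies in the converse proved in Section 3.2.

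**Lemma 2.1:** *There is an infinite set $\mathcal K$ of indices along which, a.s., $F_k\to F$ and $\nabla F_k\to\nabla F$ uniformly on bounded sets. On this event, if $x^{(k)}\to\bar x$ along a subsequence of $\mathcal K$ and $\nabla F(\bar x)\ne0$, then $\alpha_k$ is bounded away from zero along that subsequence.*

**Proof:** By the uniform strong law of large numbers, the supremum over $N\ge n_k$ of the two uniform errors on a given ball tends to zero in probability. A diagonal extraction gives $\mathcal K$.

Suppose that $\alpha_k\to0$ along a further subsequence. Then $\alpha_k/\beta$ was rejected for large $k$, and the mean value theorem gives points $w_k\to\bar x$ with $\nabla F_k(w_k)^Tg^{(k)}<\frac12\|g^{(k)}\|^2$. Passing to the limit yields $\nabla F(\bar x)=0$. ■

**Theorem 2.2:** *Let every $f(\cdot,\xi)$ be convex, and let $\sigma^2=\mathbb E\|\nabla f(x^*,\xi)\|^2$ be finite for some $x^*\in X^*$. If $\sum_k\sqrt{\varepsilon_k}<\infty$, then the sequence generated by (2), (3) and (6) converges a.s. to a point of $X^*$.*

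**Proof:** For $w\in X^*$, the nonnegative variable $f(w,\xi)-f(x^*,\xi)-\nabla f(x^*,\xi)^T(w-x^*)$ has mean zero. It vanishes a.s., and so $\nabla f(w,\xi)=\nabla f(x^*,\xi)$ a.s. By separability and continuity, a.s. $\nabla f(\cdot,\xi)$ is constant on $X^*$.

Put $e_k=\|\nabla F_k(x^*)\|$. Sample means form a reverse martingale, so Doob's inequality gives $\mathbb Ee_k\le2\sigma/\sqrt{n_k}$. Hence $\sum_ke_k<\infty$ a.s. By (7), (8) and convexity, for all $w\in X^*$,

$$\|y-w\|^2+\frac{2\alpha_k}N\sum_iD_i(w,x)\le\|x-w\|^2+2\alpha_{\max}e_k\|y-w\|.\tag{9}$$

Consequently,

$$\|x^{(k+1)}-w\|\le\|x^{(k)}-w\|+2\alpha_{\max}e_k.\tag{10}$$

The iterates are therefore bounded, and the second term on the left of (9) is summable.

Let $\bar x$ be a limit point along $\mathcal K$. Along the corresponding subsequence, $\frac1N\sum_iD_i(x^*,x)$ tends to $F(x^*)-F(\bar x)-\nabla F(\bar x)^T(x^*-\bar x)$. If $\nabla F(\bar x)\neq0$, this limit is positive and Lemma 2.1 contradicts summability. Thus $\bar x\in X^*$, and (10) with $w=\bar x$ proves convergence. ■

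Prefixed sizes cannot grow slowly, even if we only want to approach $X^*$. Take $f(x,\xi)=x^2/2+\xi x$ with $\xi$ symmetric, $\bar\alpha_k=1$ and $N_k=\lceil k^a\rceil$ for large $k$. Then $-x^{(k+1)}$ is a sample mean, and Lévy's inequality gives

$$\mathbb P(|x^{(k+1)}|>1)\ge\tfrac14\min\{1,N_k\mathbb P(|\xi|>N_k)\}.$$

By the second Borel–Cantelli lemma, $x^{(k)}\to0$ a.s. forces $\mathbb E|\xi|^{1+1/a}<\infty$. This is the classical obstruction to complete convergence in the sense of [10]. No exponent $a<1$ works for all finite variance problems, and no exponent at all works under Assumption A alone.

### 2.2. Mini batch size selected by the variance test

Sample variance tests are widely used [1,2,11–13], but the accompanying theorems usually concern their population counterparts. Stopping rules based on the sample variance, with a lower safeguard, go back to Chow and Robbins [14]. They are analysed within trust-region methods in [15], where a logarithmic inflation of the sample size suffices for noise with exponential tails. A logarithmic threshold for light-tailed noise is also classical in stochastic approximation [16].

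We show that test (4) makes tail assumptions superfluous. A few large observations can spoil a sample mean, but they also make the test fail. A mini batch that is inaccurate and passes the test needs many atypical observations, which is exponentially unlikely. The same mechanism underlies Shao's self-normalized large deviations [17]. Here we need it uniformly over the points and over the sample sizes. We use a truncation of Fuk–Nagaev type [18] and the maximal form of Bennett's inequality.

**Lemma 2.3 ([19]):** *Let $Y_1,\dots,Y_m$ be independent and centred, with $Y_i\le b$ and $\sum_i\mathbb EY_i^2\le v$. Then, for $t>0$,*

$$\mathbb P\Big(\max_{N\le m}\sum_{i\le N}Y_i\ge t\Big)\le\Big(\frac{\mathrm ev}{bt}\Big)^{t/b}.$$

In the rest of this section we assume

$$\varepsilon_k\log k\to0,\tag{11}$$

so that $\sum_k\exp(-c/\varepsilon_k)<\infty$ for every $c>0$.

**Lemma 2.4:** *Let (11) hold.*

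*(i) If $h(\vartheta,\xi)$ is bounded, and continuous in a parameter $\vartheta$ ranging over a compact metric space, then a.s.*

$$\sup_{N\ge n_k}\sup_\vartheta\Big|\frac1N\sum_{i\le N}h(\vartheta,\xi_{k,i})-\mathbb Eh(\vartheta,\xi)\Big|\to0.$$

*(ii) Let $H(\xi)\ge0$ be integrable, $\delta\in(0,1)$ and $\kappa>0$. For every sufficiently large $M$, the following holds a.s. for all large $k$ and all $N\ge n_k$. With $H_i=H(\xi_{k,i})$ and $O=\{i\le N:H_i>M\}$, we have $|O|\le\delta N$ and*

$$\frac1N\sum_{i\in O}\min\{H_i,a_i\}\le\delta\quad\text{for all }a_i\ge0\text{ with }\sum_{i\le N}a_i^2\le\kappa N^2\varepsilon_k.\tag{12}$$

**Proof:** (i) Given $\delta>0$, dominated convergence and compactness give a finite cover by balls on each of which the expected oscillation of $h$ is at most $\delta$. Apply Hoeffding's inequality to the supremum and the infimum of $h$ on each ball. The probability of a deviation larger than $\delta$ for some $N\ge n_k$ is at most $C\exp(-cn_k)$, which is summable in $k$.

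(ii) Put $t=\delta/8$. Take $M$ so large that $\mathbb P(H>M)<\delta$ and

$$\eta\equiv\mathbb E[H1_{\{H>M\}}]\le t/(4\mathrm e^2).$$

The bound on $|O|$ follows from (i). Put $b=2\kappa\varepsilon_k/\delta$. We have

$$\min\{H_i,a_i\}\le\min\{H_i,bN\}+\frac{a_i^2}{bN},$$

and the last term contributes at most $\delta/2$ to (12).

Let $m$ be the power of two with $m/2<N\le m$, and set $Y_i=\min\{H_i/m,b\}1_{\{H_i>M\}}$. The first term contributes at most $2\sum_{i\le m}Y_i$, and $\sum_{i\le m}\mathbb EY_i\le\eta\le t$. So (12) can fail only if $\sum_{i\le m}(Y_i-\mathbb EY_i)>t$ for some power of two $m$.

Put $v_m=m\mathbb EY_1^2$. Splitting the geometric sum at $m=H/b$ gives

$$\sum_mm\min\{H/m,b\}^2\le4bH,$$

and hence $\sum_mv_m\le4b\eta$. For large $k$ we have $t/b\ge1$. By Lemma 2.3, the failure probability is then at most

$$\sum_m\Big(\frac{\mathrm ev_m}{bt}\Big)^{t/b}\le\Big(\frac{4\mathrm e\eta}t\Big)^{t/b}\le\exp\Big(-\frac{\delta^2}{16\kappa\varepsilon_k}\Big).$$

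The Borel–Cantelli lemma concludes the proof. ■

In the next three theorems, $\{x^{(k)}\}$ is generated by (2)–(3) with any sizes $N_k$ that satisfy (6) and $V_{k,N_k}\le\varepsilon_k$. Such sizes exist a.s., because integrability of the gradients implies $V_{k,N}\to0$ as $N\to\infty$. The first result does not require convexity.

**Theorem 2.5:** *Let (11) hold. Almost surely on the event that $\{x^{(k)}\}$ is bounded,*

$$\|g^{(k)}-\nabla F(x^{(k)})\|\to0.$$

*If the set of critical values of $F$ has empty interior, then on the same event $F(x^{(k)})$ converges and $\nabla F(x^{(k)})\to0$.*

**Proof:** It suffices to consider runs contained in a fixed closed ball $K$. Let $H=\sup_K\|\nabla f(\cdot,\xi)\|$ and $\delta\in(0,1/2)$. Take $M$ as in Lemma 2.4(ii) with $\kappa=1$, and such that $\mathbb E[H1_{\{H>M\}}]\le\delta$.

By Lemma 2.4(i), for large $k$ the vector $\frac1N\sum_{i\notin O}Z_i$ is within $2\delta$ of $\nabla F(x)$. Moreover,

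$$\|Z_i\|\le\min\{H_i,\|Z_i-g\|\}+\|g\|,$$

and the test allows us to use (12) with $a_i=\|Z_i-g\|$. Therefore $\|g-\nabla F(x)\|\le3\delta+\delta\|g\|$. Since $\nabla F$ is bounded on $K$ and $\delta$ is arbitrary, the first claim follows. In particular, $g^{(k)}$ eventually lies in a fixed closed ball $K'$.

We now transfer (3) from $F_k$ to $F$. On $K\times K'\times[0,\alpha_{\max}]$ define

$$h(x,v,\alpha,\xi)=\int_0^1\big(\nabla f(x,\xi)-\nabla f(x-t\alpha v,\xi)\big)^Tv\,dt+\frac{\rho\alpha}2\|v\|^2.$$

This function is continuous in $(x,v,\alpha)$, has an integrable envelope, and is nonnegative by Assumption A. Apply Lemma 2.4(i) to $\min\{h,M'\}$ and let $M'\to\infty$. It follows that the sample mean of $h$ is at least $\mathbb Eh-o(1)$, uniformly in $(x,v,\alpha)$. At $(x,g,\alpha_k)$, condition (3) then gives

$$\frac{F(y)-F(x)}{\alpha_k}+\nabla F(x)^Tg\le\frac12\|g\|^2+o(1).$$

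By the first claim, there are $\delta_k\ge0$ with $\delta_k\to0$ such that

$$F(x^{(k+1)})\le F(x^{(k)})-\frac{\alpha_k}2\big(\|\nabla F(x^{(k)})\|^2-\delta_k\big).\tag{13}$$

If the gradients were eventually bounded away from zero, (13) would give $\alpha_k\to0$, against Lemma 2.1. Hence $\liminf_k\|\nabla F(x^{(k)})\|=0$.

Suppose that $F(x^{(k)})$ does not converge. Then it crosses some non-critical level $c$ upwards infinitely often. By (13), along these crossings $\nabla F(x^{(k)})\to0$ and $F(x^{(k)})\to c$. This makes $c$ a critical value, a contradiction.

Finally, suppose that a limit point is not stationary. Then $\|\nabla F\|$ is bounded away from zero on a ball around it. The iterates enter the concentric ball of half the radius, and then leave the larger ball, infinitely often. Since $g^{(k)}$ is bounded, the sum of the learning rates during each such passage is bounded below. By (13), every late passage lowers $F$ by a fixed amount, which contradicts the convergence of $F(x^{(k)})$. ■

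The hypothesis on the critical values is the usual one for perturbed gradient dynamics [16]. It holds when $F$ is convex and, by Sard's theorem, when $F\in C^d$.

For convex losses the boundedness assumption can be removed. This needs a different argument, because the gradients are not uniformly integrable on unbounded sets.

**Theorem 2.6:** *Let each $f(\cdot,\xi)$ be convex, with a gradient that is Lipschitz continuous for some finite constant $L(\xi)$. Let $X^*$ be nonempty and bounded, and let (11) hold. Then a.s. $\{x^{(k)}\}$ is bounded and $\operatorname{dist}(x^{(k)},X^*)\to0$.*

**Proof:** By Theorem 2.5, only boundedness has to be proved. Assume $0\in X^*$ and use (7) with $x^*=0$. Choose $R$ such that $X^*$ lies in the open ball of radius $R$, and let $H$ be the supremum of $\|\nabla f(\cdot,\xi)\|$ on that ball. For unit vectors $v$ put

$$S(v,\xi)=\frac{f(Rv,\xi)-f(0,\xi)}R.$$

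Then $|S|\le H$, and there is $\gamma>0$ such that $\mathbb ES(v,\xi)\ge4\gamma$ for all $v$.

Choose $M_1$ with $\mathbb P(H\le M_1,\,L(\xi)\le M_1)>1/2$, and set

$$\kappa_1=16\max\{1,M_1^2/c_0\},\qquad\delta=\min\Big\{\frac12,\gamma,\frac1{64M_1\alpha_{\max}}\Big\}.$$

Take $M\ge M_1$ as in Lemma 2.4(ii) with $\kappa=1+\kappa_1$, and such that $\mathbb E[H1_{\{H>M\}}]\le\gamma$. By Lemma 2.4(i), for large $k$ at least $N/2$ indices satisfy $H_i\le M_1$ and $L(\xi_{k,i})\le M_1$, and

$$\frac1N\sum_{i\notin O}S(v,\xi_{k,i})\ge2\gamma\quad\text{for all unit }v.$$

Fix such a $k$ and suppose that $r\equiv\|y\|\ge R$. We claim that $Q_k\ge0$. Convexity and (8) give the two bounds

$$q_i\ge rS(y/r,\xi_{k,i})+D_i(0,x),\qquad q_i\ge\max\{-rH_i,\ Z_i^Ty\}.$$

We use the first for $i\notin O$ and the second for $i\in O$.

*Case 1: $\|g\|^2\le\kappa_1N\varepsilon_k$.* The test gives $\sum_i\|Z_i\|^2\le\kappa N^2\varepsilon_k$. Since $q_i\ge-r\min\{H_i,\|Z_i\|\}$, (12) yields $Q_k\ge(2\gamma-\delta)r>0$.

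*Case 2: $\|g\|^2>\kappa_1N\varepsilon_k$.* Now $\|g\|\ge4M_1$ by (6), and $\sum_i\|Z_i-g\|^2\le N\|g\|^2/16$. So at most $N/4$ indices have $\|Z_i-g\|>\|g\|/2$. At least $N/4$ indices outside $O$ therefore satisfy both $L(\xi_{k,i})\le M_1$ and $\|Z_i-\nabla f_i(0)\|\ge\|g\|/4$. The standard inequality $D_i(0,x)\ge\|Z_i-\nabla f_i(0)\|^2/(2M_1)$ for these smooth convex losses gives

$$\frac1N\sum_{i\notin O}D_i(0,x)\ge\frac{\|g\|^2}{128M_1}.$$

Suppose that $Q_k<0$. Then $w\equiv-g^Ty=\frac{\alpha_k}2\|g\|^2-Q_k$ is positive, and

$$q_i\ge-r\min\{H_i,\|Z_i-g\|\}-w.$$

From (12) and $|O|\le\delta N$ we obtain $Q_k\ge\gamma r+\|g\|^2/(128M_1)-\delta w$, that is,

$$(1-\delta)Q_k\ge\gamma r+\Big(\frac1{128M_1}-\frac{\delta\alpha_k}2\Big)\|g\|^2>0.$$

This contradiction proves the claim. Hence $\|x^{(k+1)}\|\le\max\{\|x^{(k)}\|,R\}$ for all large $k$. ■

No moment of $L(\xi)$ is assumed in Theorem 2.6. For example, it covers every least squares problem with a finite expected loss and a unique minimizer.

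When the variance is finite, the test also gives a rate. Theorem 3.1 shows that this rate cannot be improved even for bounded noise.

**Theorem 2.7:** *In addition to the hypotheses of Theorem 2.6, let $L(\xi)\le L$, let $F$ be $\mu$-strongly convex with minimizer $x^*$, let $\sigma^2=\mathbb E\|\nabla f(x^*,\xi)\|^2<\infty$, and let $\varepsilon_{k+1}/\varepsilon_k\to1$. Then a.s.*

$$\|x^{(k)}-x^*\|^2=O(\varepsilon_k\log k).$$

**Proof:** Assume $x^*=0$. Given $x\ne0$, the variables $D_i(0,x)/\|x\|^2$ lie in $[0,L/2]$ and have mean at least $\mu/2$. By Hoeffding's inequality, summed over $N\ge n_k$, their sample mean is at least $\mu/4$ for all large $k$. Also $\alpha_k\ge\min\{\alpha_{\min},\beta/L\}$. Hence (9) gives

$$\|x^{(k+1)}\|\le q\|x^{(k)}\|+2\alpha_{\max}e_k$$

for large $k$, with a constant $q<1$. It suffices to show that $e_k=O(\sqrt{\varepsilon_k\log k})$.

Since $x\to0$, $g\to0$ and $N\varepsilon_k\ge c_0$, for large $k$ we have

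$$\sum_i\|\nabla f_i(0)\|^2\le2N^2\varepsilon_k+2N\|g\|^2+2NL^2\|x\|^2\le3N^2\varepsilon_k.$$

Let $Y_i$ be one coordinate of $\nabla f_i(0)$, and let $m$ be the power of two with $m/2<N\le m$. Put $b=\sqrt{\varepsilon_k/\log k}$, and let $\hat Y_i$ be the projection of $Y_i$ onto $[-mb,mb]$. As $|Y_i-\hat Y_i|\le Y_i^2/(mb)$ and $\mathbb EY_i=0$,

$$\frac1m\Big|\sum_{i\le N}Y_i\Big|\le\frac1m\Big|\sum_{i\le N}(\hat Y_i-\mathbb E\hat Y_i)\Big|+\Big(3+\frac{\sigma^2}{c_0}\Big)\sqrt{\varepsilon_k\log k}.$$

Apply Lemma 2.3 with bound $2b$ and $v=\sigma^2/m$, and sum over the powers of two $m\ge n_k$. The probability that the first term on the right exceeds $A\sqrt{\varepsilon_k\log k}$ for some $N\geq n_k$ is at most

$$2\big(\mathrm e\sigma^2/(Ac_0)\big)^{(A/2)\log k}.$$

For large $A$ this is summable in $k$. ■

Algorithm 1 realizes the above requirements. It is LISA with the safeguard (6), where a mini batch is enlarged by adding samples to it.

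---

**Algorithm 1 – Safeguarded LISA**

Given $x^{(0)}$, $\beta\in(0,1)$, $0<\alpha_{\min}<\alpha_{\max}$, $c_0>0$ and $\{\varepsilon_k\}$, set $N_{-1}=2$ and $\alpha_{-1}=\alpha_{\max}$.

For $k=0,1,2,\dots$

Step 1. Set $N=n_k$ or $N=\max\{n_k,N_{k-1}\}$.

Step 2. While $V_{k,N}>\varepsilon_k$, replace $N$ by $\lceil NV_{k,N}/\varepsilon_k\rceil$. Then set $N_k=N$.

Step 3. Let $\bar\alpha_k$ be $\alpha_{\max}$, or the projection of $\alpha_{k-1}/\beta$ onto $[\alpha_{\min},\alpha_{\max}]$.

Step 4. Backtrack until (3) holds and compute $x^{(k+1)}$ by (2).

---

Suppose that Step 1 starts from $n_k$ and that the variance of $\nabla f(x^{(k)},\xi)$ is at most $\sigma^2$. The sample variances $NV_{k,N}$ form a reverse martingale, so

$$N_k\le\max\{n_k,\lceil\lambda\sigma^2/\varepsilon_k\rceil\}$$

with conditional probability at least $1-1/\lambda$. With $\varepsilon_k=(\log(k+2))^{-2}$, the method thus converges with mini batches of typical size $\log^2k$. By Section 2.1, no prefixed growth $k^a$ with $a<1$ works on the same class of problems.

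If the sizes never decrease and the noise vanishes nowhere, the test enforces the safeguard by itself.

**Proposition 2.8:** *Drop (6), and start Step 1 from $N=N_{k-1}$. Let (11) hold, and suppose that there is no $x$ at which $\nabla f(x,\xi)$ is a.s. constant. Then, a.s. on the event that $\{x^{(k)}\}$ is bounded, $\liminf_kN_k\varepsilon_k>0$ and the conclusions of Theorem 2.5 remain valid.*

**Proof:** Consider runs in a fixed closed ball, and put $W_j=\min\{1,\|Z_{2j}-Z_{2j-1}\|^2\}$. By continuity and compactness, $\mathbb E_kW_j\ge2c$ for a constant $c>0$. Moreover,

$$N^2V_{k,N}\ge\frac12\sum_{j\le N/2}W_j.$$

If $\{N_k\}$ were bounded, $W_1$ would tend to zero as $k\to\infty$. This has probability zero by the conditional Borel–Cantelli lemma. Hence $N_k\to\infty$.

Let $A_k=\{N_k\varepsilon_k\ge c/6\}$. By Hoeffding's inequality, summed over $N\ge N_{k-1}$, this event fails with conditional probability at most $C\exp(-c'N_{k-1})$. So $A_k$ occurs infinitely often. By (11), $A_{k-1}\setminus A_k$ occurs only finitely often. Thus $A_k$ holds for all large $k$. The proof of Theorem 2.5 uses (6) only for large $k$, and it applies with $c_0=c/6$. ■

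## 3. Sharpness of the conditions

We now give three finite-sum test problems. In the first two, $\xi$ is uniform on $\{-1,1\}$ and $s=\alpha_{\max}\sqrt{c_0}/2$. They satisfy

$$V_{k,N}\le\frac{c_0}{2(N-1)}\le\frac{c_0}N,$$

so every variant of Algorithm 1 takes $N_k=n_k$. The direction is then unbiased, and its true variance is at most $\varepsilon_k$. These two examples therefore apply equally to prefixed sizes.

### 3.1. Convergence to the solution set

**Theorem 3.1:** *Apply Algorithm 1 to $f(x,\xi)=(x^2/2+s\xi x)/\alpha_{\max}$. If (11) fails, then $\limsup_k|x^{(k)}|>0$ a.s. If (11) holds, then $\limsup_k|x^{(k)}|^2/(\varepsilon_k\log k)>0$ a.s.*

**Proof:** The value $\alpha_{\max}$ is always accepted, so the variables $-x^{(k+1)}/s$ are independent means of $n_k$ random signs. By Cramér's theorem, for fixed $\delta\in(0,1)$ and large $k$ such a mean exceeds $\delta$ with probability at least $\exp(-\delta^2n_k)$.

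If (11) fails, there is $C$ with $n_k\le C\log k$ for infinitely many $k$. Take $\delta^2\le1/(2C)$. For these $k$, monotonicity gives $\sum_{j\le k}\exp(-\delta^2n_j)\ge\sqrt k$, and the second Borel–Cantelli lemma applies.

If (11) holds, the moderate deviation principle shows that the mean exceeds $\sqrt{(\log k)/n_k}$ with probability $k^{-1/2+o(1)}$. The same lemma applies. ■

### 3.2. Convergence of the iterates

It is known that a learning rate computed on the current sample can bias SG [20]. It is also known that iterates can wander over a flat solution set when the variances of the steps are not summable [21]. The next theorem shows that the line search makes them wander even when the variances are summable.

If the curvature differs on the two sides of the solution set, long steps are accepted preferentially for one sign of the noise. The result is a drift along the solution set, of the order of the standard deviation of the noise.

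**Theorem 3.2:** *Let $\sum_k\sqrt{\varepsilon_k}=\infty$. For any choice of the parameters of Algorithm 1, there is an average of two convex coercive functions on $\mathbb R^2$, with Lipschitz continuous gradients and $X^*=[-1,1]\times\{0\}$, for which the iterates $x^{(k)}=(u_k,z_k)$ satisfy, from every starting point,*

$$\liminf_ku_k\le-1\quad\text{and}\quad\limsup_ku_k\ge1\qquad\text{a.s.}$$

*If (11) also holds, the set of limit points is a.s. the whole of $X^*$.*

**Proof:** *Construction.* Put $\sigma_k=s/\sqrt{n_k}$, so that $\sigma_k\downarrow0$ and $\sum_k\sigma_k=\infty$. The numbers

$$w_k=(1-\beta)^k+\sigma_k^2+\sum_{i<k}(1-\beta)^{k-1-i}\sigma_i^2$$

tend to zero. Starting from $r_1=1$, choose successively disjoint integer intervals $I_j=[p_j,p_j']$ and radii $r_{j+1}$ such that

$$w_k\le r_j^2/j\ \text{ for }k\ge p_j-1,\qquad T_j\equiv\sum_{k\in I_j}\sigma_k\ge j,\qquad r_{j+1}=\min\{r_j/2,\ \sigma_{p_j'}/j\}.$$

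Let $\theta=1/\beta-1$ and

$$E=\bigcup_{j\text{ odd}}(r_{j+1},r_j)\ \cup\bigcup_{j\text{ even}}(-r_j,-r_{j+1}).$$

Define $\psi$ by integrating $\psi''=1+\theta1_E$ twice, with $\psi(0)=\psi'(0)=0$. Let $\varphi(u)=\frac12\operatorname{dist}(u,[-1,1])^2$. For a constant $\nu\in(0,1]$ to be fixed below, set

$$f((u,z),\xi)=\frac{\varphi(u)+\psi(z)+s\xi(\nu u+z)}{\alpha_{\max}}.$$

From now on we multiply $f$ by $\alpha_{\max}$ and divide the learning rates by it. Let $\zeta_k$ be $s$ times the mean of the $n_k$ signs. The $\zeta_k$ are independent and centred, with variance $\sigma_k^2$. The direction has components

$$g_u=\varphi'(u_k)+\nu\zeta_k,\qquad g_z=\psi'(z_k)+\zeta_k.$$

The gradients are $(1/\beta)$-Lipschitz. Hence, by induction, $\bar\alpha_k=1$ and $\alpha_k\in\{1,\beta\}$.

Put $\Phi=\varphi+\psi$. Condition (3) gives

$$\Phi(y)\le\Phi(x)-\frac{\alpha_k}2\|\nabla\Phi(x)\|^2+\frac{\alpha_k}2(1+\nu^2)\zeta_k^2.$$

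Since $\|\nabla\Phi\|^2\ge2\Phi$, we obtain $\Phi(x^{(k+1)})\le(1-\beta)\Phi(x^{(k)})+\zeta_k^2$.

Fix $m$ and condition, until the last paragraph, on the first $m$ iterations. Then

$$\mathbb E[\Phi(x^{(k)})+\zeta_k^2]=O(w_k).\tag{14}$$

*Acceptance of the long step.* Let $z_k'=z_k-g_z$, and let $\Gamma$ be the segment between $z_k$ and $z_k'$. By Taylor's formula,

$$\psi(z_k')-\psi(z_k)-\psi'(z_k)(z_k'-z_k)=\frac{g_z^2}2+\theta P,\qquad P=\int_{\Gamma\cap E}|z_k'-t|\,dt.$$

The corresponding remainder for $\varphi$ lies in $[0,g_u^2/2]$. Hence $\alpha_k=1$ if $P=0$, and $\alpha_k=\beta$ if $2\theta P>g_u^2$.

Let $j$ be odd and large, and let $k\in I_j$. Writing $z_+=\max\{z,0\}$, we have

$$|\psi'(z)-z-\theta z_+|\le\theta r_{j+1}\le\theta\sigma_k/j\qquad\text{for }|z|\le r_j.\tag{15}$$

Let $R_k$ be the event that $|z_{k-1}|$, $|z_k|$ and $|z_k'|$ are all smaller than $r_j$. By (14), it fails with probability $O(1/j)$. On $R_k$ we have two implications.

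(a) *If $\zeta_{k-1}\ge\sigma_{k-1}$ and $\zeta_k\ge\sigma_k$, then $\alpha_k=1$.*

Indeed, $z-\alpha(z+\theta z_+)\le0$ for every $z$ and $\alpha\in\{1,\beta\}$. Thus (15) gives

$$z_k\le\theta r_{j+1}-\beta\sigma_{k-1}<-r_{j+1},\qquad z_k'\le\theta r_{j+1}-\sigma_k<-r_{j+1}.$$

So $\Gamma$ does not meet $E$.

(b) *Fix $\lambda>0$ and put $c_1=\beta\sqrt\theta/2$. If $\zeta_k\le-\lambda\sigma_k$, $|g_z|\ge\lambda\sigma_k$ and $|g_u|<c_1\lambda\sigma_k$, then $\alpha_k=\beta$.*

Indeed, (15) gives $z_k'+\theta(z_k)_+\ge\lambda\sigma_k-\theta r_{j+1}>0$. So the right end of $\Gamma$ is at least $\beta\lambda\sigma_k-r_{j+1}$. As $\Gamma$ has length at least $\lambda\sigma_k$, for large $j$ it meets $(r_{j+1},r_j)$ in an interval of length at least $\beta\lambda\sigma_k/2$. Therefore $2\theta P\ge(c_1\lambda\sigma_k)^2>g_u^2$.

*The drift.* Let $J_k$ be the indicator of the hypothesis of (a). Let $B_k$ be the union of the four events

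$$R_k^c,\qquad\{|\zeta_k|<\lambda\sigma_k\},\qquad\{|g_z|<\lambda\sigma_k\},\qquad\{|g_u|\ge c_1\lambda\sigma_k\}.$$

By (a) and (b), $\zeta_k1_{\{\alpha_k=1\}}\ge\sigma_kJ_k-|\zeta_k|1_{B_k}$. Hence

$$\alpha_k\zeta_k\ge\beta\zeta_k+(1-\beta)\big(\sigma_kJ_k-|\zeta_k|1_{B_k}\big).\tag{16}$$

The variable $\zeta_k$ is independent of $x^{(k)}$, and the distribution function of $\zeta_k/\sigma_k$ converges uniformly to the standard normal one. So $\mathbb P(|g_z|<\lambda\sigma_k)\le\lambda$ and $\mathbb EJ_k\ge1/45$ for large $k$. Use the Cauchy–Schwarz inequality for the first and third events, and bound the indicator of the fourth by $|g_u|/(c_1\lambda\sigma_k)$. This gives

$$\mathbb E[|\zeta_k|1_{B_k}]\le\sigma_k\big(O(j^{-1/2})+\lambda+\sqrt\lambda\big)+\frac{\nu\sigma_k+\mathbb E|\varphi'(u_k)|}{c_1\lambda}.$$

Furthermore, $|\varphi'(u_{k+1})|\le(1-\beta)|\varphi'(u_k)|+\nu|\zeta_k|$, and so

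$$\sum_{k\in I_j}\mathbb E|\varphi'(u_k)|\le\nu T_j/\beta+O(1).$$

We choose first $\lambda$ and then $\nu$, depending only on $\beta$, so that $\sum_{k\in I_j}\mathbb E[|\zeta_k|1_{B_k}]\le T_j/400$ for large $j$. By Markov's inequality, $\sum_{k\in I_j}|\zeta_k|1_{B_k}\le T_j/100$ with probability at least $3/4$.

The sums $\sum_{I_j}\zeta_k$ and $\sum_{I_j}\sigma_kJ_k$ have variance $O(T_j)$, because the $J_k$ are 1-dependent. By (16) and Chebyshev's inequality,

$$\sum_{k\in I_j}\alpha_k\zeta_k\ge(1-\beta)T_j/200\tag{17}$$

with probability at least $3/4-o(1)$.

*Conclusion.* We have

$$u_{p_j'+1}-u_{p_j}=-\nu\sum_{k\in I_j}\alpha_k\zeta_k-\sum_{k\in I_j}\alpha_k\varphi'(u_k).$$

By (14), the left side has modulus at most $4$ with probability tending to one. Since $T_j\to\infty$, (17) then forces $\varphi'(u_k)<0$, that is $u_k<-1$, for some $k\in I_j$.

It follows that the event $\{u_k<-1\text{ infinitely often}\}$ has conditional probability at least $3/4$ given the first $m$ iterations, for every $m$. By Lévy's zero–one law it has probability one. The even indices $j$, with all signs reversed, give $u_k>1$ infinitely often. If (11) holds, Theorems 2.5 and 2.6 show that $\operatorname{dist}(x^{(k)},X^*)\to0$ and that the steps tend to zero. Every point of $X^*$ is then a limit point. ■

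Take $\varepsilon_k=(k+1)^{-a}$ with $1<a\le2$. Condition (5) holds for this problem, so with a small fixed learning rate and the same mini batches the iterates converge by [1, Theorem 2.3]. The failure is due to the line search alone.

### 3.3. The role of the safeguard

The last example concerns LISA as stated in [1], with the mini batch size carried over from one iteration to the next. It holds for sampling with or without replacement, and it includes the setting $N_0=3$, $\alpha_{\max}=10$, $\beta=1/2$ used there for binary classification.

**Proposition 3.3:** *Let $N_0\ge2$, $\beta=1/2$, and let $\bar\alpha_k$ be chosen as in Step 3. There is a finite sum on $\mathbb R$, whose components have Lipschitz continuous gradients and whose average is a strongly convex quadratic, with the following property. For any tolerances, LISA without (6), started at $x^{(0)}=1$, satisfies $g^{(k)}=\nabla F(x^{(k)})$ for all $k$, and $|x^{(k)}|\to\infty$ a.s.*

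**Proof:** By rescaling the losses we may assume $\alpha_{\max}=3$. Take a $C^2$ function $\chi$ on $[1,2]$ that equals $1$ near $1$ and $4$ near $2$. Extend it to an even function with $\chi(2x)=4\chi(x)$. Then $\chi'$ is Lipschitz continuous.

Put $n=3N_0$ and $f_i(x)=x^2/2+c_i\chi(x)$, where $c_i=-2$ for $i<n$ and $c_n=2(n-1)$. The average of the $f_i$ is $x^2/2$.

At the points $x=\pm2^j$, $j\in\mathbb Z$, we have $f_i'(x)=x$ and $f_i(x)=(\frac12+c_i)x^2$. So the gradient is exact, the sample variance is zero, and the size remains $N_0$.

Let $\bar c$ be the mean of the $c_i$ over the mini batch. The value $\alpha=3$ leads to $-2x$, and it satisfies (3) exactly when $\bar c\le-1$. The value $\alpha=3/2$ leads to $-x/2$, and it satisfies (3) exactly when $\bar c\ge1/2$. In both cases the next trial value is $3$.

If the mini batch does not contain the index $n$, then $\bar c=-2$ and $|x|$ doubles. Otherwise $\bar c\ge4$ and $|x|$ is halved. The second case has probability at most $1/3$. Hence $\log_2|x^{(k)}|$ is a random walk with drift at least $1/3$. ■

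Test (4) controls the gradients at the current point, but not the function values compared in (3). The safeguard (6) supplies this missing control.

## 4. Conclusions

We have found the exact tolerances under which the SG method with a safeguarded sample variance test and a line search on the same mini batch converges on convex problems. The test does better than the population condition it was designed to imitate: $\varepsilon_k\log k\to0$ is necessary and sufficient for approaching the solution set, even when the variance is infinite. The line search does worse than a fixed learning rate: convergence of the iterates requires summable standard deviations instead of summable variances.

The example in Theorem 3.2 uses jumps in curvature, a feature it shares with the smooth hinge loss. Whether a Lipschitz continuous Hessian makes (5) sufficient for the convergence of the iterates remains open.

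## References

[1] Franchini G, Porta F, Ruggiero V, Trombini I, Zanni L. Learning rate selection in stochastic gradient methods based on line search strategies. Appl Math Sci Eng. 2023;31(1):2164000.

[2] Franchini G, Porta F, Ruggiero V, Trombini I. A line search based proximal stochastic gradient algorithm with dynamical variance reduction. J Sci Comput. 2023;94:23.

[3] Vaswani S, Mishkin A, Laradji I, et al. Painless stochastic gradient: interpolation, line-search, and convergence rates. In: Advances in Neural Information Processing Systems 32; 2019.

[4] Zhang J, Shi Q, Gu Y. Stochastic heavy ball with Polyak step size and Armijo line search: a general convergence analysis. arXiv:2609.36668; 2026.

[5] Galli L, Parletta DA, Paudice A. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562; 2026.

[6] Wang Q, Shanbhag UV, Xie Y. A stochastic linesearch method (SLAM) for minimizing expectation residuals. arXiv:2512.14979; 2025.

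[7] Paquette C, Scheinberg K. A stochastic line search method with expected complexity analysis. SIAM J Optim. 2020;30(1):349–376.

[8] Iusem AN, Jofré A, Oliveira RI, Thompson P. Variance-based extragradient methods with line search for stochastic variational inequalities. SIAM J Optim. 2019;29(1):175–206.

[9] Burachik R, Graña Drummond LM, Iusem AN, Svaiter BF. Full convergence of the steepest descent method with inexact line searches. Optimization. 1995;32(2):137–146.

[10] Hsu PL, Robbins H. Complete convergence and the law of large numbers. Proc Natl Acad Sci USA. 1947;33(2):25–31.

[11] Byrd RH, Chin GM, Nocedal J, Wu Y. Sample size selection in optimization methods for machine learning. Math Program. 2012;134(1):127–155.

[12] Bollapragada R, Byrd R, Nocedal J. Adaptive sampling strategies for stochastic optimization. SIAM J Optim. 2018;28(4):3312–3343.

[13] De S, Yadav A, Jacobs D, Goldstein T. Big batch SGD: automated inference using adaptive batch sizes. arXiv:1610.05792; 2016.

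[14] Chow YS, Robbins H. On the asymptotic theory of fixed-width sequential confidence intervals for the mean. Ann Math Stat. 1965;36(2):457–462.

[15] Ha Y, Shashaani S, Pasupathy R. Complexity of zeroth- and first-order stochastic trust-region algorithms. arXiv:2405.20116; 2024.

[16] Benaïm M. Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII. Berlin: Springer; 1999. p. 1–68.

[17] Shao QM. Self-normalized large deviations. Ann Probab. 1997;25(1):285–328.

[18] Fuk DKh, Nagaev SV. Probability inequalities for sums of independent random variables. Theory Probab Appl. 1971;16(4):643–660.

[19] Freedman DA. On tail probabilities for martingales. Ann Probab. 1975;3(1):100–118.

[20] Orvieto A, Lacoste-Julien S, Loizou N. Dynamics of SGD with stochastic Polyak stepsizes: truly adaptive variants and convergence to exact solution. In: Advances in Neural Information Processing Systems 35; 2022.

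[21] Kong W. A mini-batch counterexample to last-iterate convergence in definable optimization. arXiv:2608.19074; 2026.
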